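# Rate-distance trade-offs for quantum codes with heavy checks and small separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Baspin, Guruswami, Krishna and Li proved that an $[[n,k,d]]$ stabilizer code whose connectivity graph has separation profile $O(r^c)$, with $c\in(0,1)$, satisfies $d=O(n^c)$ and $kd^{(1-c^2)/c}=O(n)$. Their hypothesis forces every check to have bounded weight. We ask what remains when separators are measured in the Tanner graph, where a check of any weight is a single vertex.

For every $c\in(0,1)$ we construct codes with Tanner separation profile $O(r^c)$ and distance $n/\mathrm{polylog}(n)$, and we show that this profile always implies $d=O(n\log\log n/\log n)$. For $c\le 1/2$ the optimal trade-off is $kd=n$, up to polylogarithmic factors. The construction starts from codes that encode one qubit with linear distance and have Tanner treewidth $O(\log^4 n)$. Linear distance requires treewidth $\Omega(\log n/\log\log n)$, and for large fixed treewidth $t$ the best distance exponent is $1-t^{-\Theta(1)}$.

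## 1 Introduction

An $[[n,k,d]]$ stabilizer code stores $k$ logical qubits in $n$ physical ones and survives the erasure of any $d-1$ of them. It is specified by commuting Pauli operators called checks, and two graphs record how these overlap. The *connectivity graph* $G$ joins two qubits when some check acts on both. The *Tanner graph* $T$ has a vertex for each qubit and each check, and joins a check to the qubits it acts on. Its edges are the two-qubit gates used when each check is measured with one ancilla.

Bravyi and Terhal [1] and Bravyi, Poulin and Terhal [2] showed that local checks in two dimensions force $d=O(\sqrt n)$ and $kd^2=O(n)$. Baspin and Krishna [3] replaced geometry by the *separation profile* $s_G(r)$, the number of vertices that may be needed to split an $r$-vertex subgraph into balanced parts. Baspin, Guruswami, Krishna and Li [4] then proved, with no assumption on the degree of $G$, that $s_G(r)\le\beta r^c$ implies

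$$d=O(n^c),\qquad kd^{(1-c^2)/c}=O(n).\tag{1}$$

Half of the LDPC condition is still present in (1). A check of weight $w$ is a clique in $G$, so for $c<1$ the hypothesis gives $w\le(3\beta)^{1/(1-c)}$. The same hypothesis on $T$ is weaker and allows checks of any weight. This leads to our question: **how much do small separators in the Tanner graph constrain a quantum code?**

Some loss from (1) is expected, since the Shor code has distance $\sqrt n$ and bounded Tanner treewidth. We show that the distance bound disappears almost entirely.

**Theorem 1.** For every $c\in(0,1)$ there are constants $\beta,\gamma$ with the following property. For all sufficiently large $d$ and all $n\ge d\log^\gamma d$, there is a CSS code of length $n$ and distance at least $d$ with
$$s_T(r)\le\beta r^c\ \text{ for all } r,\qquad k\ge \frac{n}{2d\log^\gamma d}.$$

Logarithmic factors are all that can be gained in the distance. For $c\le1/2$ the same is true of the rate.

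**Theorem 2.** Fix $\beta\ge 1$ and $c\in(0,1)$. Every $[[n,k,d]]$ stabilizer code with $k\ge1$ and $s_T(r)\le\beta r^c$ for all $r$ satisfies
$$d=O\!\left(\frac{n\log\log n}{\log n}\right).$$
If $c\le1/2$, it also satisfies $kd=O(n\log^{10}n)$.

At $c=1/2$, for example, the bounds $d=O(\sqrt n)$ and $kd^{3/2}=O(n)$ of (1) become $d\le n/(\log n)^{\Theta(1)}$ and $kd\le n\,\mathrm{polylog}(n)$.

The codes of Theorem 1 are built from a family that is nearly tree-like.

**Theorem 3.** For all sufficiently large $n$ there is an $[[n,1,\Omega(n)]]$ CSS code whose Tanner graph has treewidth $O(\log^4n)$. Every family of stabilizer codes with $k\geq 1$ and linear distance has Tanner treewidth $\Omega(\log n/\log\log n)$.

**Theorem 4.** A stabilizer code with $k\ge1$ and Tanner treewidth at most $t$, where $t\ge2$, has $d\le 2n^{1-\Omega(1/(t^2\log t))}$. For every sufficiently large $t$, infinitely many codes of Tanner treewidth at most $t$ have $d\ge n^{1-O(t^{-1/4})}$. The implied constants are absolute.

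Ordinary concatenation loses a constant factor of relative distance at each level, and with polylogarithmic treewidth it guarantees only distance $n^{1-O(1/\log\log n)}$. Our blocks pass upward many logical qubits, with graded protection against $X$ and $Z$ errors. The induced logical error then records roughly how heavy the physical error was, and the loss per level becomes small and additive. The lower bounds are quantum effects, since the classical repetition code has distance $n$ and a path as its Tanner graph.

**Related work:** Lu, Fu and Liu [5] prove trade-offs in terms of an intrinsic dimension of the connectivity graph. Chu and Jiang [6] bound syndrome-extraction depth by the number of checks that must cross a cut. Kashyap [7] shows that asymptotically good classical codes have no simple realizations on graphs of small treewidth. Bravyi, Lee, Li and Yoshida [8] bound the geometric entanglement of stabilizer code states from below by $d-1$. We know of no earlier linear-distance quantum codes of polylogarithmic Tanner treewidth.

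Our first construction is a form of generalized concatenation [9], and its role resembles that of Spielman's error-reduction codes [10]. The second uses coning, as in weight reduction and gauging [11, 12], with the pairing of shared qubits from subdivided codes [13] and faces patterned like a compass code [14]. Weighted separators with a few exceptional vertices are due to Dvořák [15]. We need a sharper exponent, which we get by sampling paths from a flow, in the manner of Grohe and Marx [16].

## 2 Background and notation

### 2.1 Stabilizer codes

Throughout, $k\ge1$ and logarithms are binary. We assume the checks are independent, since dropping redundant ones only shrinks $T$. Thus $T$ has at most $2n$ vertices.

We regard Pauli operators as binary vectors. A *logical operator* commutes with every check, and it is *nontrivial* if it is not a product of checks. For a set $U$ of qubits, let $g(U)$ be the dimension of the space of logical operators supported on $U$, modulo stabilizers. Adding one qubit to $U$ raises $g(U)$ by at most two.

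**Lemma 5 (Cleaning [1, 17]).** We have $g(U)+g(\overline U)=2k$. In particular, if $|U|<d$, every logical operator is equivalent to one that avoids $U$.

The *cost* $w(v)$ of a vertex of $T$ is $1$ for a qubit and the weight for a check. The total cost is $W=n+|E(T)|$. The *shadow* of a vertex set $X$ consists of the qubits in $X$ and the supports of the checks in $X$. It has at most $w(X)$ elements.

### 2.2 Separators

A *separator* of a graph is a set $S$ in a vertex partition $A_1\sqcup S\sqcup A_2$ with no edges between $A_1$ and $A_2$, where each $A_i$ has at most two thirds of the vertices. The value $s_G(r)$ is the least number such that every subgraph on at most $r$ vertices has a separator of that size.

We write $\operatorname{tw}$ for treewidth and use three standard facts [18, 19]. The *torso* of a graph $H$ on a vertex set $Y$ is $H[Y]$ with a clique added on the neighbors of each component of $H-Y$.

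**Lemma 6.** Fix $c\in(0,1)$.

1. We have $s_G(r)=O(r^c)$ if and only if all $r$-vertex subgraphs have treewidth $O(r^c)$. In that case they have $O(r)$ edges.
2. A graph of treewidth $t$ has at most $t$ edges per vertex. If it carries $n$ marks on its vertices, deleting some $t+1$ vertices leaves at most $n/2$ marks in each component. For each $r \geq 1$, deleting at most $(t+1)n/r$ vertices leaves at most $r$ marks in each component.
3. $\operatorname{tw}(H)\le\operatorname{tw}(\text{torso on }Y)+\operatorname{tw}(H-Y)+1$.

We also need the approximate max-flow min-cut theorem for vertex capacities.

**Lemma 7 (Feige, Hajiaghayi and Lee [20]).** Let a graph on $N$ vertices have positive vertex capacities $u$ and a probability measure $\mu$ that is not a point mass. Let $F$ be the largest number such that $F\mu(a)\mu(b)$ units can be routed simultaneously between all distinct $a,b$. Then there is a partition $A\sqcup S\sqcup B$ with no edges between $A$ and $B$, with $\mu(A\cup S),\mu(B\cup S)>0$, and with
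$$u(S)\le O(F\log N)\,\mu(A\cup S)\,\mu(B\cup S).$$

### 2.3 Layouts

A *layout* of a code is a tree whose leaves are the qubits. A check *occupies* the smallest subtree containing its support. The *width* is the largest number of checks occupying one node.

Splitting a node does not increase the width, so we may assume all degrees are at most three. Width $t$ implies $\operatorname{tw}(T)\le t$: the bag of a node holds the checks occupying it, together with the qubit if the node is a leaf.

## 3 Proofs

### 3.1 Warmup: linear distance on a tree

We begin with the construction in Theorem 3.

**Lemma 8.** For all sufficiently large $n$ there is an $[[n,1,\Omega(n)]]$ CSS code with a layout of width $O(\log^4 n)$.

*Proof.* Let $K$ be the least multiple of four with $K^{K/4}\ge n$, so $K=\Theta(\log n/\log\log n)$. A *symbol* is a group of $\sigma=\lceil2\log K\rceil$ qubits. We identify its $X$-type and $Z$-type operators with $\mathbb F_{2^\sigma}$ through dual bases.

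Let $\mathrm{RS}_a$ be the Reed–Solomon code of length $K^2$ and dimension $a$, on fixed evaluation points. For $1\le j\le K$, let $\mathcal R_j$ be the CSS code with $X$-stabilizers $\mathrm{RS}_{(K-j)K}$ and $Z$-stabilizers $\mathrm{RS}_{(K-j+1)K}^\perp$. It encodes $K$ symbols into $K^2$. By the MDS property, its nontrivial $X$-type logical operators act on more than $(j-1)K$ symbols. Its nontrivial $Z$-type logical operators act on more than $(K-j)K$.

A *bundle* is a $K\times K$ array of symbols. We encode one parent bundle into $K$ child bundles by the following rule:

> Row $j$ of the parent is encoded by $\mathcal R_j$ into the $j$th columns of the $K$ children.

The *height* of an $X$-type operator on a bundle is the largest $i$ such that it acts on row $i$. The height of a $Z$-type operator is the largest value of $K+1-i$ over the rows $i$ on which it acts. The identity has height $0$. An operator of height $p$ acts on at most $p$ symbols in each column.

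Consider an operator of either type on the children that commutes with these checks and induces an operator of height $p\ge1$ on the parent. The row that determines $p$ is encoded in a column where the operator acts on more than $(p-1)K$ symbols. Hence

$$\text{average height of the children}\ \ge\ \text{height of the parent}-1.\tag{2}$$

Apply the rule along a complete $K$-ary tree of depth $h\le K/4$. At the root, keep one qubit of row $K/2$ as the logical qubit and fix all other qubits by $Z$-checks. Encode each leaf bundle in a CSS code of length $b$ and distance at least $\delta b$. Such codes exist for all $b\ge CK^2\sigma$, with absolute constants $C,\delta>0$ [21].

A nontrivial logical operator of either type has height at least $K/2$ at the root. By (2), its average height at the leaves is at least $K/2-h\ge K/4$. Heights are at most $K$, so the operator is nontrivial on at least a quarter of the leaves. Its weight is therefore at least $\delta bK^h/4$.

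Take the largest $h$ with $CK^{h+2}\sigma\le n$, which is at most $K/4$, and put $b=\lfloor n/K^h\rfloor$. Then $bK^h\ge n/2$ and $b=O(K^3\sigma)$. Pad to length $n$ with qubits fixed by single-qubit checks.

Each node of the tree introduces $O(K^3\sigma)$ checks, all supported below it. The tree therefore gives a layout of width $O(K^4\sigma)=O(\log^4n)$. ∎

**Remark.** If the qubits are listed from left to right along the tree, only $O(\log^4n)$ checks cross any cut of the list. All states of this linear-distance code are thus matrix product states of bond dimension $2^{O(\log^4n)}$.

### 3.2 Proof of Theorem 1

Small treewidth does not give a small separation profile, because a few heavy checks can form a dense subgraph. The next lemma moves them apart.

**Lemma 9.** For every $c\in(0,1)$ there are constants $\beta,C$ with the following property. An $[[n,k,d]]$ CSS code with a layout of width $t\ge2$ can be converted into a CSS code of length at most $t^Cn$, dimension $k$ and distance at least $d$, in which every $r$-vertex subgraph of the Tanner graph has treewidth at most $\beta r^c$.

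Theorem 1 follows from it. Lemmas 8 and 9 give a code of distance at least $d$ and length at most $d\log^\gamma d$. Take as many disjoint copies as fit into $n$ qubits, pad, and apply Lemma 6(1).

To prove Lemma 9, we first need a two-dimensional pattern with small separators. Let $M=\lceil2^{1/c}\rceil$, and let $\nu(y)$ be the exponent of $2$ in $y$. Define a graph $R$ whose *row* $y\ge1$ consists of the intervals
$$[aM^{\nu(y)},(a+1)M^{\nu(y)}],\qquad a=0,1,2,\dots$$
Two vertices are adjacent if their rows differ by at most one and their intervals intersect.

**Lemma 10.** Every $r$-vertex subgraph $H$ of $R$ has treewidth $O(Mr^c)$.

*Proof.* A *band of order $J$* consists of the rows strictly between two consecutive multiples of $2^J$. For a non-integer $\xi$, the *cut* at $\xi$ is the set of vertices of $H$ in the band whose intervals contain $\xi$. Call $\xi$ *cheap* if its cut has at most $2r^c$ vertices.

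For $J\ge1$, every window $[aM^{J-1},(a+1)M^{J-1}]$ contains a cheap point. To see this, let $i=\lceil\log_Mr\rceil$ and choose $\xi$ uniformly in the window. At most $2^i-1$ rows of the band have $\nu(y)\ge J-i$, and each contributes at most one vertex to the cut. Every other vertex lies in the cut with probability at most $M^{-i}\le1/r$. The expected size is thus at most $2^i\le2r^c$.

A *box of order $J$* is given by a band of order $J$ and cheap points $\xi<\xi'\le\xi+2M^J$. It consists of the vertices of $H$ in the band whose intervals lie inside $(\xi,\xi')$. Its outside neighbors lie in the two cuts or in the two rows bounding the band. Those rows contribute at most three neighbors each, so a box has at most $4r^c+6$ neighbors.

From a box of order $J\geq1$, delete the middle row, which has at most $2M$ vertices. Choose one cheap point in each window, and delete the cuts at the chosen points in $(\xi,\xi')$. There are at most $2M+1$ of these. What remains is a union of pairwise nonadjacent boxes of order $J-1$.

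Boxes of order $0$ are empty, and $H$ is a box of some large order. Give each box in this recursion a bag holding its neighbors and its deleted vertices. This is a tree decomposition of width $O(Mr^c)$. ∎

*Proof of Lemma 9.* Implied constants depend only on $c$. Let $L=\lceil t^{1/c}\rceil$. Let $\Lambda=2^j$ be the least power of two with $\Lambda^c\ge t^2L^2$, and let $\Xi=LM^{j+1}$. All three are $t^{O(1)}$.

**Step 1: strings.** Replace each qubit by a *string* of $tL$ qubits, with a check $ZZ$, called a *link*, on each consecutive pair. An $X$-check acts on the whole string. The at most $t$ original $Z$-checks on the qubit act at distinct positions among $L,2L,\dots,tL$.

This is concatenation with a repetition code. The resulting code $\mathcal Q_1$ has dimension $k$ and distance at least $d$, and each of its qubits lies in at most three $Z$-checks.

An $X$-check $x$ and a $Z$-check $z$ of $\mathcal Q_1$ share an even number of qubits, which we split into *pairs*. If $z$ is a link, there is no choice. Otherwise the shared qubits correspond to distinct leaves of the layout, and we pair them so as to minimize the total length of the connecting paths. These paths are edge-disjoint, and hence node-disjoint because degrees are at most three. Both $x$ and $z$ occupy them. So, over all $x$ and $z$, each node lies on at most $t^2$ such paths.

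**Step 2: sails.** A *sail* is the following plane graph.

- It has rows $y=\Lambda,\dots,3\Lambda$. Row $y$ is a path through the points $(\xi,y)$, where $\xi$ runs over the multiples of $M^{\nu(y)}$ in $[0,\Xi]$.
- The points $(\xi,y)$ and $(\xi,y+1)$ are joined whenever both exist and $\xi>0$.
- All points with $\xi=0$ are identified to a single *apex*.

Rows $\Lambda$ and $3\Lambda$ are its *spokes*, and each has $ML$ edges. The column $\xi=\Xi$ is its *rim*. The sail is symmetric under $y\mapsto4\Lambda-y$.

For each $X$-check $x$ of $\mathcal Q_1$ we build a graph $A_x$. Start with an apex and, for each qubit $v$ in the support of $x$, a spoke of $ML$ edges running from the apex to a *tip*. For each pair $\{v,v'\}$ of $x$ and a $Z$-check $z$, glue a sail along the spokes of $v$ and $v'$. Each spoke lies in at most three sails. The spokes form a tree and each sail is attached along a path, so the bounded faces of the sails generate the cycle space of $A_x$.

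The code $\mathcal Q_2$ keeps the qubits of $\mathcal Q_1$ and adds one qubit on each edge of each $A_x$. It has three kinds of checks:

- each vertex of $A_x$ acts by $X$ on its incident edges, and also on $v$ if it is the tip belonging to $v$;
- each bounded face of a sail acts by $Z$ on its boundary;
- each $Z$-check $z$ of $\mathcal Q_1$ is extended by $Z$ on the rims of all its sails.

These commute, because each rim joins the two tips of its pair. There are at most $3t^2Ln$ sails, each with $O(\Lambda\Xi)$ edges, so the length is $t^{O(1)}n$.

**Step 3: parameters.** An $X$-type logical operator of $\mathcal Q_2$ commutes with all faces. On $A_x$ it is therefore the edge boundary of a vertex set $U_x$, which we may take to avoid the apex. Multiply it by the checks of all vertices in all the $U_x$. This clears the edges and flips one qubit of $\mathcal Q_1$ for each tip in $U_x$. The spoke of such a tip contained an edge of the operator, so the weight does not increase. The result is an $X$-type logical operator of $\mathcal Q_1$.

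Conversely, every $X$-type logical operator of $\mathcal Q_1$ is one of $\mathcal Q_2$. A product of vertex checks avoids the edges exactly when it uses all or none of each $A_x$, and the product over $A_x$ is $x$. So the two codes have the same $X$-type logical classes. Hence $k$ is unchanged and the $X$-distance does not fall.

A nontrivial $Z$-type logical operator of $\mathcal Q_2$ commutes with every $x$ and anticommutes with some $X$-type logical operator of $\mathcal Q_1$. Its restriction to the qubits of $\mathcal Q_1$ is thus a nontrivial logical operator, of weight at least $d$.

**Step 4: treewidth of subgraphs.** Call the apexes, the qubits of $\mathcal Q_1$ and the $Z$-checks of $\mathcal Q_1$ *hubs*. The other Tanner vertices of $\mathcal Q_2$ are *cells*, namely vertices, edges and faces of sails. Map the cells of a sail to $R$ as follows:

- a horizontal edge goes to its own interval;
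- a vertex goes to the horizontal edge on its left;
- a vertical edge or a face lies between two rows, exactly one of them even. A face goes to its edge in the even row, and a vertical edge goes to the edge on its left in that row.

Adjacent cells have equal or adjacent images, and fibers have size at most six. By Lemma 10, any $r$ cells of a sail span a graph of treewidth $O(r^c)$. The same holds for cells in the sails around one spoke, provided they avoid all other spokes. For that case, reflect each sail so that the common spoke is row $\Lambda$. The fibers then have size at most $18$.

Let $H$ be an $r$-vertex subgraph of the Tanner graph. We apply Lemma 6(3).

*Case $r\ge\Lambda$.* Let $Y$ consist of the hubs and spoke cells in $H$. Each component of $H-Y$ lies in one sail, so it has treewidth $O(r^c)$.

We decompose the torso along the layout. At each leaf, place the qubits and links of its string and all their spokes. Place each apex and each original $Z$-check at the nodes it occupies. For each pair of an original $Z$-check, place its two spokes at every node of the connecting path. The two spokes, the apex and the $Z$-check of each sail then share a bag, so this is a tree decomposition of the torso. Its width is $O(t^2L^2)=O(r^c)$.

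*Case $r<\Lambda$.* Let $Y$ consist of the hubs in $H$. A path between two spokes must traverse $2\Lambda$ rows. So each component of $H-Y$ lies in the sails around one spoke, say that of $x$ and $v$, and avoids all other spokes. It has treewidth $O(r^c)$, and its neighbors are among the apex of $x$, the qubit $v$ and the $Z$-checks on $v$.

The torso is therefore a subgraph of the graph $T^+$, obtained from the Tanner graph of $\mathcal Q_1$ by making each qubit and its checks a clique. Replace each leaf of the layout by a path of bags along its string. This shows $\operatorname{tw}(T^+)\le t+2$, which is $O(r^c)$ when $r\ge L$.

Finally suppose $r<L$. The intervals used by a sail have length at most $\Xi/L$, so a path of cells from the apex to a tip or rim has at least $L$ vertices. Hence the apexes are isolated in the torso. In $T^+$ without its $X$-checks, two original $Z$-checks are at distance at least $L$. Each component of the torso thus contains at most one of them. Deleting it leaves subgraphs of strings, which have treewidth at most two. So the torso has treewidth at most three. ∎

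### 3.3 Proof of Theorem 2 and the lower bound in Theorem 3

Deleting a heavy check from the graph is cheap, but erasing its support is not. We therefore use separators that pay for light checks by weight and for heavy checks by number.

**Lemma 11.** Let $G$ have at most $N$ vertices, where $N\geq 2$, and suppose $s_G(r)\le\beta r^c$. For any capacities $u:V\to(0,1]$ and any probability measure $\mu$ on $V$, there is a partition $A_1\sqcup S\sqcup A_2$ with no edges between $A_1$ and $A_2$, with $\mu(A_i)\le2/3$, and with
$$u(S)=O\big((1+u(V))^c\log^2N\big).$$

*Proof.* First consider any subgraph with a probability measure $\mu'$ whose atoms are at most $1/2$. We claim that the flow value in Lemma 7 satisfies $F=O((1+u(V))^c\log N)$. We may assume $F$ exceeds a large constant.

Draw $a,b$ independently from $\mu'$, and then draw an $a$–$b$ path in proportion to the flow. Use the one-vertex path if $a=b$. The flow starting at $v$ is at least $F\mu'(v)^2$ and at most $u(v)$. So the path contains $v$ with probability $O(u(v)/F)$.

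Take a bounded-degree expander on $\lfloor F\rfloor$ nodes. Send its nodes to independent samples from $\mu'$, and route each edge along a path drawn as above. The edges split into $O(1)$ matchings, and paths within a matching are independent. By the Markov and Chernoff bounds, with positive probability the union $H$ of the paths has $O(u(V))$ vertices and each vertex lies on $O(\log N)$ paths.

By Lemma 6(1) and (2), deleting $O((1+u(V))^c)$ vertices of $H$ leaves at most half of the expander's nodes in each component. By expansion, the deleted vertices meet $\Omega(F)$ paths. This proves the claim.

Now start with $U=V$, and repeat the following while $\mu(U)>2/3$. If one vertex carries more than half of $\mu(U)$, delete it and stop. Otherwise apply Lemma 7 to $G[U]$ with the normalized measure, naming the sides so that $\mu(A)\le\mu(B)$. Delete the resulting cut $S'$, set $A$ aside, and continue with $U=B$.

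Each round deletes capacity $O((1+u(V))^c\log^2N)\,\mu(A\cup S')$, and the sets $A\cup S'$ are disjoint. This gives the stated total. Every remaining component has measure at most $2/3$, so the components can be grouped into two sides as required. ∎

#### The distance bound

**Lemma 12.** Partition the qubits into a set $P$ and blocks of size at most $r$. If all but $y$ checks meet at most one block, then $d\le\max\{|P|,(y+1)r\}$.

*Proof.* Suppose $|P|<d$. By Lemma 5 there are anticommuting logical operators $E,E'$ with $E$ avoiding $P$. The restriction of $E$ to a block commutes with all checks except possibly the $y$ exceptional ones. Record its commutation with those checks and with $E'$ as a vector in $\mathbb F_2^{y+1}$.

Over all blocks these vectors sum to $(0,\dots,0,1)$, so at most $y+1$ of them already have this sum. The product of the corresponding restrictions is a nontrivial logical operator. ∎

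**Lemma 13.** Suppose $w(X)=O(W/\log n)$ and $T-X$ has treewidth $t\le(\log n)^{O(1)}$. Then $d=O(W\log\log n/\log n)$.

*Proof.* Let $\rho=\lceil(t+1)\log n\rceil$. Let $J$ be the largest integer with $\rho^{J+1}\le n$, so $J=\Omega(\log n/\log\log n)$.

For $1\le i\le J+1$, Lemma 6(2) gives a set of at most $(t+1)n/\rho^i$ vertices whose deletion leaves at most $\rho^i$ qubits in each component of $T-X$. Let $Z_i$ be the union of these sets over all indices from $i$ on. The $Z_i$ are nested, and $|Z_i|\le2(t+1)n/\rho^i$.

For some $i\le J$, the set $Z_i\setminus Z_{i+1}$ has cost at most $W/J$. Let $P$ be the shadow of $X\cup(Z_i\setminus Z_{i+1})$ together with the qubits in $Z_{i+1}$. Then $|P|=O(W\log\log n/\log n)$.

Group the other qubits into blocks by the components of $T-X-Z_i$. Only checks in $Z_{i+1}$ can meet two blocks. Since $(|Z_{i+1}|+1)\rho^i=O(n/\log n)$, Lemma 12 finishes the proof. ∎

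*Proof of the lower bound in Theorem 3.* Suppose $T$ has treewidth $t$ with $1\le t\le\log n$. Then $W=O(tn)$. Lemma 13 with $X=\emptyset$ gives $d=O(tn\log\log n/\log n)$, so linear distance forces $t=\Omega(\log n/\log\log n)$. ∎

*Proof of the distance bound in Theorem 2.* By Lemma 6(1), $W=O(n)$. Put $y=(\log n)^{5/(1-c)}$. Given a subgraph of cost $W'$, apply Lemma 11 with the uniform measure and with
$$u(v)=\min\{1,w(v)/\theta\},\qquad\theta=\frac{W'}{y\log^2n}.$$
The total capacity is at most $y\log^2n$, so for large $n$ the separator has capacity at most $y$. It consists of at most $y$ vertices of capacity one, and a *cheap part* of cost at most $\theta y=W'/\log^2n$.

Separate $T$ recursively in this way, and let $X$ be the union of the cheap parts. There are $O(\log n)$ levels, so $w(X)=O(W/\log n)$ and $T-X$ has treewidth $O(y\log n)$. Apply Lemma 13. ∎

#### The rate bound

We combine the Union and Expansion Lemmas used in [4] into one statement that tolerates exceptions.

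**Lemma 14.** Let $B_1,B_2,P$ be disjoint sets of qubits with $|P|<d+y$. Suppose that, apart from at most $y$ checks, every check meeting $B_i$ is supported in $B_i\cup P$, for $i=1,2$. Then
$$g(B_1\cup B_2\cup P)\le g(B_1)+g(B_2)+4y.$$

*Proof.* Let $B_3$ be the remaining qubits. Since $g(P)\le2y$, the logical operators avoiding $P$ represent a space of dimension at least $2k-2y$. Require their restrictions to $B_1$ and $B_2$ to commute with the exceptional checks. This imposes at most $2y$ linear conditions, and it makes all three restrictions logical operators. Hence $2k-4y\le g(B_1)+g(B_2)+g(B_3)$. Now apply Lemma 5 to $B_3$. ∎

*Proof of the rate bound in Theorem 2.* Let $c\le1/2$. Choose $\lambda=\Theta(\log^2n)$ so that Lemma 11 gives $u(S)\le\lambda\sqrt{1+u(V)}$ in every subgraph of $T$, and so that $\lambda\ge1+\log_{3/2}W$.

We build a binary tree of *pieces*. A piece is a vertex set $U$ of $T$ with a marked subset $Y$, and we write $W_U$ for the cost of its unmarked vertices. The root is $V(T)$, with nothing marked. A piece with $W_U<d$ is a leaf. For any other piece, put
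$$y=\frac{4\lambda^3W_U}{d}+\frac{|Y|}{\lambda},\qquad\theta=\frac d{2\lambda y}.$$

Apply Lemma 11 to $T[U]$. Use capacity $1$ on marked vertices and $\min\{1,w(v)/\theta\}$ on the rest, and balance the unmarked cost. Because $y\ge4\lambda^3$,
$$u(S)^2\le\lambda^2+\frac{2\lambda^3yW_U}{d}+\lambda^2|Y|\le\frac{y^2}4+\frac{y^2}2+\frac{y^2}4=y^2.$$
So $S$ consists of a set $Y'$ of at most $y$ vertices of capacity one, and a cheap part of cost at most $d/(2\lambda)$. The children are $U_i=A_i\cup Y'$, with marked sets $Y_i=(Y\cap A_i)\cup Y'$.

The depth is at most $\lambda$. We have $|Y_1|+|Y_2|\le|Y|+2y$, and the unmarked sets at one depth are disjoint. The total number $m_i$ of marks at depth $i$ therefore satisfies
$$m_{i+1}\le(1+2/\lambda)\,m_i+8\lambda^3W/d.$$
It follows that the whole tree has $O(\lambda^5W/d)$ marks.

Let $g_U$ be the value of $g$ on the unmarked qubits of $U$. It is $0$ at the leaves and $2k$ at the root. We claim that
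$$g_U\le g_{U_1}+g_{U_2}+4(|Y_1|+|Y_2|).\tag{3}$$

By induction, every neighbor of an unmarked vertex of $U_i$ lies in $U_i$, or in the cheap part chosen at $U$ or at an ancestor of $U$. These cheap parts have total cost at most $d/2$. Let $P$ be their shadow together with the qubits in $Y_1\cup Y_2$. Let $B_i$ be the unmarked qubits of $U_i$ outside $P$.

A check meeting $B_i$ is in none of these cheap parts, so it lies in $U_i$. If it is unmarked there, it is supported in $B_i\cup P$. Also, every unmarked qubit of $U$ lies in $B_1\cup B_2\cup P$. Lemma 14, with $|Y_1|+|Y_2|$ exceptions, now gives (3).

Summing (3) over the tree yields $k=O(\lambda^5W/d)=O(n\log^{10}n/d)$. ∎

### 3.4 Proof of Theorem 4

*The construction.* Take the code of Lemma 8 with length $b$, distance at least $\delta b$ and width $t_0=O(\log^4b)$. Partition its qubits into $p=O(1)$ sets, each smaller than $\delta b$. Concatenate the code with itself $h$ times, and nest the layouts accordingly.

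We choose the representatives of the checks from the top down. Suppose at most $pt_0$ checks from higher levels act on the qubit encoded by a block. Divide them into $p$ groups of at most $t_0$. By Lemma 5, the $i$th group can use logical operators of the block that avoid the $i$th set. Each qubit of the block then meets at most $(p-1)t_0$ higher checks and $t_0$ checks of the block, so the supposition holds at the next level.

The width is at most $(p+1)t_0$, and the distance is at least $(\delta b)^h=n^{1-O(1/\log b)}$. Choose $\log b=\Theta(t^{1/4})$ with a small enough constant.

*The upper bound.* Fix a nontrivial logical operator $E$. For a set $A$ of qubits, let $f(A)=1$ if $A$ supports a logical operator anticommuting with $E$, and let $f(A)=0$ otherwise. This function is monotone. It vanishes when $|A|<d$, and by Lemma 5 it equals $1$ when $|\overline A|<d$. For $A,A'\subseteq B$, write $A\sim_BA'$ if $f(A\cup C)=f(A'\cup C)$ for all $C\subseteq\overline B$.

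Take a tree decomposition of $T$ of width $t$ and maximum degree three, with each qubit assigned to its own leaf whose bag contains it. A *segment* is the set of qubits assigned to a subtree that is joined to the rest by at most two edges. Put $D=4t+5$.

**Lemma 15.** For a segment $B$, an increasing chain of subsets of $B$ changes its $\sim_B$-class at most $D$ times.

*Proof.* Let $V(A)$ be the space of commutation patterns, with the checks and with $E$, of operators supported on $A$. Let $\tau$ be the pattern that is nonzero only at $E$. Then $f(A)=1$ exactly when $\tau\in V(A)$. So the class of $A$ is determined by the subspace $V(A)\cap(V(\overline B)+\langle\tau\rangle)$, which grows with $A$.

Let $Y$ be the union of the bags at the inner ends of the joining edges, so $|Y|\le2t+2$. Every check meeting both $B\setminus Y$ and $\overline B\setminus Y$ lies in $Y$. Each check in $Y$ contributes at most one dimension to the subspace, each qubit in $Y$ at most two, and $E$ at most one. Its dimension is thus at most $2|Y|+1\le D$. ∎

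A *schedule of cost $\phi$* for $B$ is a pair of functions $a,b:B\to\mathbb R$ such that
$$\{a\le\theta\}\sim_B\{b\le\theta\}\ \text{ for all }\theta,\qquad\sum_qe^{-a(q)}\le\phi,\qquad\sum_qe^{b(q)}\le\phi.$$
Adding the same constant to $a$ and $b$ preserves the first condition. We can use this to equalize the two sums, so it suffices that their average be at most $\phi$.

A schedule of cost $\phi$ for the set of all qubits implies $d\le\phi$. Indeed, the sets $\{a\le0\}$ and $\{b>0\}$ each have at most $\phi$ elements, while $f(\{a\le0\})=f(\{b\le0\})$.

**Lemma 16.** Let $\varepsilon=1/(256D)$. Suppose a segment $B$ is partitioned into sets with schedules of costs $\phi_i$. If each $\phi_i$ is at most $\phi/(32D)$, where $\phi=\sum_i\phi_i$, then $B$ has a schedule of cost $(1-\varepsilon^2)\phi$.

*Proof.* Put $\mu(q)=e^{-a(q)}$. Then shift the schedule of each part by an independent uniform number in $[-\varepsilon,\varepsilon]$. Together the shifted schedules form a schedule for $B$, since the parts can be exchanged one at a time. Both of its sums have expectation at most $(1+\varepsilon^2)\phi$.

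By Lemma 15, the class of $\{a\le\theta\}$ changes at no more than $D$ times $\theta$. Put $\kappa=8\varepsilon^2=\varepsilon/(32D)$. Call $q$ *stuck* if a change time lies in $[a(q),a(q)+\kappa]$. Increase $a(q)$ by $\kappa$ for every qubit that is not stuck.

The result is still a schedule. If $\theta'$ is the last change time up to $\theta$, or $-\infty$ if there is none, the new set $\{a\le\theta\}$ lies between the old sets $\{a\le\theta'\}$ and $\{a\le\theta\}$. These are equivalent, and $f$ is monotone.

The stuck qubits form at most $D$ groups, within each of which the values of $a$ differ by at most $\kappa$. Two qubits from different parts are this close with probability at most $\kappa/\varepsilon$. By Cauchy–Schwarz,
$$\mathbb E\big[\mu(\text{stuck})^2\big]\le D\Big(\sum_i\phi_i^2+\frac\kappa\varepsilon\,\phi^2\Big)\le\frac{\phi^2}{16}.$$
The new sum $\sum_q e^{-a(q)}$ therefore has expectation at most
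$$e^{-\kappa}(1+\varepsilon^2)\phi+\kappa e^\varepsilon\phi/4\le(1+\varepsilon^2-\kappa/2)\phi.$$
The average of the two sums has expectation at most $(1+\varepsilon^2-\kappa/4)\phi=(1-\varepsilon^2)\phi$. ∎

A segment with at least two qubits splits into at most four segments, each with at most two thirds of its qubits. To do this, cut a balanced edge of its subtree. If one side now has three joining edges, also delete the node where the paths between them meet.

Let $N=(32D)^2$. Repeating the split divides any segment $B$ with $|B|\ge N$ into at most $m=4^{\lceil\log_{3/2}N\rceil}$ segments of size at most $|B|/N$. Put $\eta=\varepsilon^2/\ln m=\Omega(1/(t^2\log t))$.

We show by induction that every segment $B$ has a schedule of cost $2|B|^{1-\eta}$. If $|B|<N$, take $a=b=0$ and use $N^\eta\le2$. Otherwise split $B$ as above, and let $\phi_i=2|B_i|^{1-\eta}$. Concavity gives
$$2|B|^{1-\eta}\le\phi\le2m^\eta|B|^{1-\eta}.$$
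Hence $\phi_i/\phi\le N^{-1/2}=1/(32D)$, and Lemma 16 applies. It completes the induction because $(1-\varepsilon^2)m^\eta\le1$. Taking $B$ to be the set of all qubits gives $d\le2n^{1-\eta}$. ∎

## 4 Conclusions

The bounds (1) depend on the check weight. Once heavy checks are allowed, a polynomial separation profile costs only a power of $\log n$ in distance, whatever its exponent. For $c\le1/2$ the exponent does not affect the rate-distance trade-off either, beyond polylogarithmic factors. These results do not bear on the conjecture in [4], which concerns the connectivity graph.

We have not determined the trade-off for $c>1/2$, or the exact powers of $\log n$ and $t$ in our theorems. The least treewidth that permits linear distance lies between $\Omega(\log n/\log\log n)$ and $O(\log^4n)$.

Theorem 4 also shows that excluding a large fixed minor from the Tanner graph does not restore $d=O(\sqrt n)$. Planarity may be different, because it limits how anticommuting restrictions of checks can be arranged around a qubit.

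**Conjecture 17.** Every stabilizer code with a planar Tanner graph satisfies $kd^2=O(n)$, regardless of its check weights and qubit degrees.
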